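# Spurious Silence: Exact Minimax Limits for Zero-Direction Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero-direction probing (Pandey, 2025) watches for model drift along the null space of a layer's activations. That space is learned from finitely many batches, so some of its directions may be silent only by chance. We determine the worst case exactly. Suppose the batches have Frobenius norm at most one, and their second-moment matrix has nonzero eigenvalues $\lambda_1,\dots,\lambda_r$ and a $k$-dimensional kernel. We prove: (i) *Coupon Domination* (Thm. 1): after $n$ batches, the number of spurious null directions is stochastically at most the number $U_n$ of coupons missed in $n$ draws with probabilities $\lambda_i$; (ii) the *exact minimax risk* of estimating the kernel, for every monotone loss in the principal angles (Thm. 2); (iii) the *exact minimax regret* of tracking it from then on, namely $k\,\mathbb E\sum_{j=1}^{U_n}1/(k+j)$ (Thm. 3); and (iv) a sharp comparison for small nonzero singular values under Poisson sampling (Thm. 4). The results hold for every spectrum and sample size. In particular, the logarithmic regret claimed by Pandey can be improved to a constant, although the step sizes prescribed there can incur regret $\Omega(\sqrt T)$.

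## 1 Introduction

Pandey [1] proposes to detect drift in a language model by measuring activation energy along directions in which the base model is silent. The main statistical claim of that paper, its Theorem 4, is that these directions can be tracked from a stream with $O(\log T)$ cumulative leakage, given an eigengap.

A direction can be silent on every batch seen so far and still be one that the base model uses. Energy that later appears there is a false alarm. This raises the question:

> *Given only the spectrum of the activations, how many directions can be silent by accident, and how much leakage must the best possible tracker pay for them?*

One bad stream is easy to describe. Each batch points along a single eigenvector, chosen with probability equal to its eigenvalue. Learning the kernel is then a coupon collector's problem. We prove that no stream with the same spectrum is worse, at any sample size or at any quantile.

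**Setting and scope.** We use the streaming model of [1, §§4.4–4.5], in which the population Gram matrix has an exact kernel. The exact values concern bounded batches, such as normalised activations. The lower bounds use i.i.d. streams that satisfy the eigengap and noise assumptions of [1], and they apply to all algorithms.

**Contributions.**

1. **A sharp rank comparison.** Theorem 1 bounds the whole distribution of the empirical nullity by a coupon count. Matrix concentration gives the corresponding bound on the mean.
2. **Exact minimax values.** Theorems 2 and 3 solve null-space estimation and tracking with no loss of constants. One rule, which does not know the nonzero eigenvalues, is optimal for every spectrum.
3. **The status of logarithmic regret.** Bounded regret is attainable even for unbounded batches (Prop. 1). For bounded batches, $k\log T$ is the right rate when dimension and eigengap are both unrestricted (Cor. 1). The tracker of [1] attains neither (Prop. 2).
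4. **Approximate silence.** Theorem 4 extends the comparison to SVD thresholds. For rank-one summands and a Poisson sample size, it strengthens the trace-exponential estimate behind the matrix Chernoff bound to a stochastic ordering.

**Limitations and outlook.** Our optimal tracker stores a subspace of dimension up to $d$, and we make no claim about optimal memory. The regret is determined exactly for an unlimited horizon. For a finite horizon we give two-sided bounds.

**Organisation.** Section 3 defines the model. Section 4.1 proves the rank comparison, and §§4.2–4.3 derive the minimax values. Section 4.4 returns to the assumptions of [1], and §4.5 treats thresholds.

## 2 Related Work

**Matrix concentration.** Let $Z_n$ be the number of spurious null directions. The matrix Laplace method [2], in Tropp's form [3], gives
$$\Pr(Z_n\ge1)\le \mathbb E Z_n\le\sum_i(1-\lambda_i)^n=\mathbb EU_n$$
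when the Laplace parameter tends to infinity. Coupon collecting is the standard example showing that the dimensional factor in such bounds is needed. The probability bound is empty once $\mathbb EU_n\ge1$. A bound on the mean also does not determine the minimax values below, which involve nonlinear functions of $Z_n$.

**Known cases of the comparison.** For a flat spectrum, Theorem 1 follows by comparing geometric waiting times. That argument appears in the analysis of determinantal samplers [4]. For the single event that all sampled vectors are linearly independent, the comparison follows from the expected Gram determinant used in volume sampling [5]. We know of no earlier statement covering all spectra and all ranks.

**Ingredients.** Majorisation inequalities for coupon counts and Bernoulli sums are due to Wong and Yue [6] and Pledger and Proschan [7]. We need a stronger property of coupon counts, rank-one convexity, a notion from the calculus of variations [8]. Theorem 4 uses [7] and the log-majorisation form of the Golden–Thompson inequality [9].

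**Online PCA.** When the comparator has zero loss, the bound of Warmuth and Kuzmin [10] is $k\log(d/k)$. See [11] for optimality up to constants and [12] for recent work on linear memory. The harmonic-sum argument for guessing uniformly among experts that have not yet erred is classical, and our tracker is its subspace version. What is new in Theorem 3 is the exact dependence on the spectrum and the calibration sample.

**Streaming and noisy null spaces.** Xu and Li [13] prove geometric convergence of Oja's algorithm under exact rank. Gu et al. [14] obtain near-optimal gap-free rates for streaming PCA. Li, Cohen and Puzis [15] expand the error of SVD null-space estimates under noise. These results concern rates or particular estimators, whereas ours are exact finite-sample minimax values.

## 3 Spurious-Silence Framework

The stream consists of batches $H_t\in\mathbb R^{m\times d}$ with Gram matrices $G_t=H_t^\top H_t$ of mean $\Sigma$. Write $k=\dim\ker\Sigma$ and $r=d-k$. The *empirical kernel* and the *spurious nullity* are
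$$N_t=\bigcap_{s\le t}\ker H_s,\qquad N_0=\mathbb R^d,\qquad Z_t=\dim N_t-k .$$

**Lemma 1** (Exact silence). *Almost surely, $\ker\Sigma\subseteq N_t$ for all $t$.*

*Proof.* If $\Sigma v=0$, then $\mathbb E\|H_tv\|^2=v^\top\Sigma v=0$. Apply this to a basis of $\ker\Sigma$. □

**Coupon counts.** Let $p=(p_1,\dots,p_q)$ be nonnegative with sum at most one. Make $n$ independent draws, each giving label $i$ with probability $p_i$ and a blank with the remaining probability. Let $U_n(p)$ be the number of labels never drawn, including those with $p_i=0$.

**Coupon streams.** Given orthonormal vectors $o_1,\dots,o_q$, turn each draw into a batch. Label $i$ gives the batch whose rows all equal $o_i^\top/\sqrt m$, and a blank gives zero. Then $\Sigma=\sum_ip_io_io_i^\top$.

### 3.1 Trackers

A tracker chooses $\widehat V_t\in\mathbb R^{d\times k}$ with orthonormal columns. It may use $H_1,\dots,H_{t-1}$ and random bits independent of the stream. It then pays the leakage
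$$\ell_t=\|H_t\widehat V_t\|_F^2 .$$
By Lemma 1 the true kernel pays nothing, so cumulative leakage equals regret. In the notation of [1], $\ell_t=mk(D_t-D_t^\star)$.

The conditioning step in the regret proof of [1] also requires $\widehat V_t$ to be chosen before $H_t$ is seen. Without this requirement, any basis inside $N_t$ has zero leakage.

**Algorithm 1** Uniform Kernel Tracker (UKT)

**Require:** nullity $k$; stream $H_1,H_2,\dots$

1. $N\leftarrow\mathbb R^d$
2. **for** $t=1,2,\dots$ **do**
3. &emsp;output an orthonormal basis of a fresh, uniformly random $k$-dimensional subspace of $N$
4. &emsp;read $H_t$ and set $N\leftarrow N\cap\ker H_t$
5. **end for**

## 4 Theoretical Analysis

### 4.0 Notation and Standing Assumptions

**B1 (Scale).** $\operatorname{tr}G_t=\|H_t\|_F^2\le1$.

**B2 (Second moment).** $\mathbb E[G_t\mid\mathcal F_{t-1}]=\Sigma$, where $\mathcal F_t$ is generated by the first $t$ batches. Rows within a batch may be arbitrarily dependent.

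**B3 (Spectrum).** $\Sigma$ has $k$ zero eigenvalues and positive eigenvalues $\lambda=(\lambda_1,\dots,\lambda_r)$.

Let $\mathcal S(\lambda,k)$ be the class of streams satisfying B1–B3. Note that $\sum_i\lambda_i\le1$. We abbreviate $U_n=U_n(\lambda)$ and put $h_j=1+\frac12+\dots+\frac1j$. Theorems 1 and 4 allow $k=0$; elsewhere $k\ge1$.

We write $X\le_{\rm st}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all nondecreasing $\varphi$. For a subspace $F$, $P_F$ is its orthogonal projector. The *compression* $A_F$ is the operator $P_FA$ restricted to $F$, so it has $\dim F$ eigenvalues. The vector $p_{-i}$ is $p$ with its $i$th entry deleted.

### 4.1 Coupon Domination

**Theorem 1** (Coupon Domination). *For every stream in $\mathcal S(\lambda,k)$ and all $n,j\ge0$,*
$$\Pr(Z_n\ge j)\le\Pr(U_n\ge j).$$
*A coupon stream with probabilities $\lambda$ attains equality for all $n$ and $j$.*

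In particular, the rank of $n$ i.i.d. unit vectors stochastically dominates the number of distinct labels in $n$ draws from the eigenvalues of their second-moment matrix.

Fix a nondecreasing $\varphi$ and put $g_n(p)=\mathbb E\varphi(U_n(p))$. For $A\succeq0$ with $\operatorname{tr}A\le1$, let $g_n(A)$ be $g_n$ evaluated at the eigenvalues of $A$. In each dimension, $g_n(p)$ is a symmetric polynomial, so $g_n(A)$ is a polynomial in the entries of $A$. The proof rests on two properties of this function.

**Lemma 2** (Rank-one convexity). *Suppose $A+svv^\top$ is positive semidefinite with trace at most one for $0\le s\le1$. Then $s\mapsto g_n(A+svv^\top)$ is convex on $[0,1]$.*

*Proof.* We show that the second derivative in direction $vv^\top$ is nonnegative at every $A\succeq0$ of trace at most one. By continuity, we may assume that the eigenvalues $p_i$ are distinct and positive, with sum below one. In dimension one, $g_n(p)=\varphi(0)+(\varphi(1)-\varphi(0))(1-p)^n$ is convex. So assume the dimension is at least two.

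Let $e_i$ be the eigenvectors and $w_i=\langle v,e_i\rangle^2$. The perturbation formulas for simple eigenvalues give
$$p_i'=w_i,\qquad p_i''=2\sum_{j\ne i}\frac{w_iw_j}{p_i-p_j}.$$
With $g=g_n$, the second derivative is therefore
$$\sum_i(\partial_{ii}g)\,w_i^2+\sum_{i\ne j}\Big(\partial_{ij}g+\frac{\partial_ig-\partial_jg}{p_i-p_j}\Big)w_iw_j. \tag{1}$$
Since $w_i\ge0$, it suffices to show that every coefficient in (1) is nonnegative.

Fix $i\ne j$. Condition on the positions and values of the draws that give labels other than $i$ and $j$. The law of this information does not depend on $(p_i,p_j)$. Suppose it leaves $M$ draws unspecified and $u$ of the other labels unseen.

Put $c=1-\sum_{l\ne i,j}p_l$, $a=p_i/c$ and $b=p_j/c$. Each unspecified draw is $i$, $j$ or blank, with probabilities $a$, $b$ and $1-a-b$. With $\chi(x)=(1-x)^M$, the conditional expectation of $\varphi(U_n(p))$ is
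$$\varphi(u)+\big(\varphi(u+1)-\varphi(u)\big)f_1+\big(\varphi(u+2)-\varphi(u+1)\big)f_2,$$
where
$$f_1=\chi(a)+\chi(b)-\chi(a+b),\qquad f_2=\chi(a+b).$$
These are the probabilities that at least one, and that both, of $i,j$ are unseen.

The multipliers of $f_1$ and $f_2$ are nonnegative. The change of variables multiplies the coefficients in (1) by $c^{-2}$. It therefore suffices to check $f_1$ and $f_2$ in the variables $a,b$.

The function $\chi''$ is nonnegative and nonincreasing on $[0,1]$. For $f_2$, both kinds of coefficient equal $\chi''(a+b)\ge0$. For $f_1$,
$$\partial_{aa}f_1=\chi''(a)-\chi''(a+b)\ge0,$$
$$\partial_{ab}f_1+\frac{\partial_af_1-\partial_bf_1}{a-b}=\frac{\chi'(a)-\chi'(b)}{a-b}-\chi''(a+b)\ge0 .$$
The last inequality holds because the quotient equals $\chi''(\xi)$ for some $\xi$ between $a$ and $b$. □

The next lemma says that removing an oblique direction helps at least as much as removing a random eigenvector.

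**Lemma 3** (Compression). *Let $A\succeq0$ have trace at most one and orthonormal eigenvectors $e_i$ with eigenvalues $p_i$. For every unit vector $u$,*
$$g_n(A_{u^\perp})\le\sum_i\langle u,e_i\rangle^2\,g_n(p_{-i}). \tag{2}$$
*Moreover, $g_n(A_F)\le g_n(A)$ for every subspace $F$.*

*Proof.* We induct on the size of $J=\{i:\langle u,e_i\rangle\ne0\}$. If $|J|=1$, then (2) is an equality.

Otherwise, relabel so that $1\in J$ and $p_1=\max_{i\in J}p_i$. Let $E=\operatorname{span}\{e_i:i\in J\}$. After changing the sign of $e_1$ if needed, write $u=ae_1+bw$. Here $w\in E$ is a unit vector orthogonal to $e_1$, and $a,b>0$ satisfy $a^2+b^2=1$.

Put $E_0=E\cap\{e_1,w\}^\perp$, and for $0\le s\le1$ define
$$y_s=\sqrt s\,e_1-\sqrt{1-s}\,w,\qquad F_s=E_0\oplus\mathbb Ry_s .$$
At $s=0$, $b^2$ and $1$, the space $F_s\oplus E^\perp$ equals $e_1^\perp$, $u^\perp$ and $w^\perp$, respectively.

On $E$, the operator $B=p_1I-A$ is positive semidefinite and annihilates $e_1$. Take a fixed orthonormal basis of $E_0$, followed by $y_s$. In this basis the matrix of $B_{F_s}$ is
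$$D_sCD_s,\qquad D_s=\operatorname{diag}(1,\dots,1,\sqrt{1-s}),$$
where $C\succeq0$ is the matrix at $s=0$. It has the same eigenvalues as
$$C^{1/2}D_s^2C^{1/2}=C-svv^\top,$$
where $v$ is the last column of $C^{1/2}$.

Since $E$ is invariant under $A$, the compression of $A$ to $F_s\oplus E^\perp$ has the same eigenvalues as
$$(p_1I-C+svv^\top)\oplus A_{E^\perp}.$$
These matrices move along a rank-one line. They are positive semidefinite with trace at most one, because compressions of $A$ are. Lemma 2, at $s=b^2$, gives
$$g_n(A_{u^\perp})\le a^2g_n(A_{e_1^\perp})+b^2g_n(A_{w^\perp}).$$
The induction hypothesis for $w$ now proves (2).

Treating label $i$ as a blank shows that $g_n(p_{-i})\le g_n(p)$. Hence (2) gives $g_n(A_{u^\perp})\le g_n(A)$. Removing one dimension at a time proves the last claim. □

*Proof of Theorem 1.* We show that $g_{n-t}(\Sigma_{N_t})$ is a supermartingale for $0\le t\le n$.

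Fix $t\ge1$ and condition on $\mathcal F_{t-1}$. Put $j=n-t$ and $F=N_{t-1}$. Let $(p_i,e_i)$ be the eigenpairs of $\Sigma_F$, and set $\Delta_i=g_j(p)-g_j(p_{-i})$.

**Step 1: One coupon draw.** Conditioning on the first of $j+1$ draws gives
$$g_{j+1}(p)=\sum_ip_ig_j(p_{-i})+\Big(1-\sum_ip_i\Big)g_j(p)=g_j(p)-\sum_ip_i\Delta_i. \tag{3}$$

**Step 2: One batch.** Write $(G_t)_F=\sum_l\omega_lu_lu_l^\top$, with unit vectors $u_l\in F$ and weights $\omega_l>0$. By B1, $\sum_l\omega_l\le1$. Each $y\in N_t$ lies in $F$ and satisfies $y^\top G_ty=0$, so $N_t\subseteq F\cap u_l^\perp$ for every $l$. Both parts of Lemma 3 give
$$g_j(\Sigma_{N_t})\le g_j(p)-\sum_i\Delta_i\langle u_l,e_i\rangle^2 .$$
We also have $g_j(\Sigma_{N_t})\le g_j(p)$. Average these inequalities with weights $\omega_l$ and $1-\sum_l\omega_l$:
$$g_j(\Sigma_{N_t})\le g_j(p)-\sum_i\Delta_i\,e_i^\top G_te_i. \tag{4}$$

**Step 3: Comparison.** By B2, the conditional mean of $e_i^\top G_te_i$ is $e_i^\top\Sigma e_i=p_i$. Thus (3) and (4) give
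$$\mathbb E[g_j(\Sigma_{N_t})\mid\mathcal F_{t-1}]\le g_{j+1}(\Sigma_{N_{t-1}}).$$
Since $g_0(\Sigma_{N_n})=\varphi(\dim N_n)$, it follows that
$$\mathbb E\varphi(k+Z_n)\le g_n(\Sigma)=\mathbb E\varphi(k+U_n).$$
Indicator functions $\varphi$ give the stated inequalities. For a coupon stream, $Z_n=U_n$. □

*Remark 1 (Independent subsampling).* Let $x_1,\dots,x_M$ be unit vectors, and keep each $x_i$ independently with probability $1-e^{-w_i}$. This is equivalent to making a Poisson number of draws, with mean $\sum_iw_i$ and probabilities proportional to $w_i$. By Theorem 1, the codimension of the span is stochastically at most a sum of independent Bernoulli variables with means $e^{-a_j}$, where the $a_j$ are the eigenvalues of $\sum_iw_ix_ix_i^\top$.

For example, take the normalised incidence vectors of a graph with Laplacian eigenvalues $0=\mu_1\le\dots\le\mu_d$. If edges fail independently with probability $q\in(0,1)$, then
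$$\Pr(\text{the surviving graph is connected})\ge\prod_{j=2}^d\big(1-q^{\mu_j/2}\big).$$

### 4.2 Exact Risk of Null-Space Estimation

A *monotone loss* $L(V,W)$ between $k$-dimensional subspaces is a bounded Borel function of their ordered principal angles that is nondecreasing in each angle. Let $\rho(z)$ be the expected loss between a fixed and a uniformly random $k$-dimensional subspace of $\mathbb R^{k+z}$.

**Theorem 2** (Minimax Estimation). *For every monotone loss and all $\lambda,k,n$,*
$$\inf_{\widehat V}\ \sup_{\mathcal S(\lambda,k)}\mathbb E\,L(\widehat V,\ker\Sigma)=\mathbb E\rho(U_n).$$
*The infimum is over randomised estimators that see $n$ batches and may know $\lambda$. It is attained by a uniformly random $k$-dimensional subspace of $N_n$.*

*Proof.* **Upper bound.** A uniform subspace of $\mathbb R^{k+z}$ is the column span of a standard Gaussian matrix with blocks $X\in\mathbb R^{k\times k}$ and $Y\in\mathbb R^{z\times k}$. The squared tangents of its angles with $\mathbb R^k\times\{0\}$ are the eigenvalues of $X^{-\top}Y^\top YX^{-1}$. Adding a row to $Y$ decreases none of them, so $\rho$ is nondecreasing. By Lemma 1 the proposed estimator has risk $\mathbb E\rho(Z_n)$. By Theorem 1 this is at most $\mathbb E\rho(U_n)$.

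**Lower bound.** Use the coupon stream in a Haar-random orthonormal basis, and reveal the labels as well as the batches. Given this information, the unobserved basis vectors form a uniform orthonormal basis of $N_n$. Hence $\ker\Sigma$ is a uniform $k$-dimensional subspace of $N_n$, which has dimension $k+U_n$.

Given an estimate $\widehat V$, choose a $k$-dimensional subspace $V'\subseteq N_n$ containing $P_{N_n}\widehat V$. For $y\in N_n$, the vector $y-P_{V'}y$ is orthogonal to $\widehat V$, so $\|P_{\widehat V}y\|\le\|P_{V'}y\|$. The cosines of the angles with $\ker\Sigma$ are the singular values of these projections restricted to $\ker\Sigma$. Replacing $\widehat V$ by $V'$ therefore increases no angle.

By symmetry, the conditional expected loss of $V'$ is $\rho(U_n)$. Every estimator thus has average risk at least $\mathbb E\rho(U_n)$. □

**Interpretation.** The minimax probability of failing to recover the kernel exactly is $\Pr(U_n\ge1)$. For the squared Frobenius distance between projectors, $\rho(z)=2kz/(k+z)$. The best possible replacement for the $O(1/n)$ estimate in [1, Eq. (4)] is therefore
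$$\mathbb E\frac{2kU_n}{k+U_n}\le2\sum_i(1-\lambda_i)^n .$$

### 4.3 Exact Regret of Online Trackers

Let the first $n\ge0$ batches be a free calibration sample, playing the role of the base activation matrix in [1]. Define
$$R_n=k\,\mathbb E\big[h_{k+U_n}-h_k\big].$$

**Theorem 3** (Minimax Regret). *For all $\lambda,k,n$,*
$$\inf_{\rm trackers}\ \sup_{\mathcal S(\lambda,k)}\ \mathbb E\sum_{t>n}\ell_t=R_n,$$
*even if the tracker knows $\lambda$. UKT attains this value. If only rounds $n+1,\dots,n+T$ are charged, the minimax value lies between $R_n-R_{n+T}$ and $R_n$.*

*Proof.* **Step 1: Upper bound.** Given the stream, UKT's projector at time $t$ has mean $kP_{N_{t-1}}/\dim N_{t-1}$. The quantity $\operatorname{tr}(G_tP_{N_{t-1}})$ is at most one, and it vanishes unless $N_t\ne N_{t-1}$. Hence
$$\mathbb E[\ell_t\mid\text{stream}]\le\frac{k\,\mathbf 1\{N_t\ne N_{t-1}\}}{\dim N_{t-1}}\le k\big(h_{\dim N_{t-1}}-h_{\dim N_t}\big). \tag{5}$$
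The sum over $t>n$ is at most $k(h_{k+Z_n}-h_k)$. This increases with $Z_n$, so Theorem 1 bounds its mean by $R_n$.

**Step 2: A least favourable prior.** Pad $\lambda$ with $k$ zeros, and let $p\in\mathbb R^d$ be a uniformly random permutation of the result. Run the coupon stream with probabilities $p$ on the standard basis.

Suppose coordinate $a$ has appeared $c_a$ times before round $t$. The posterior weight of a permutation is proportional to $\prod_ap_a^{c_a}$, with $0^0=1$. Let $\bar p_a$ be the posterior mean of $p_a$.

There are $k+U_{t-1}$ unseen coordinates. By symmetry they share one posterior mean $\beta$. We claim that $\bar p_a\ge\beta$ for every seen coordinate $a$. Take an unseen $b$, and pair the permutations that differ by swapping positions $a$ and $b$. If the swapped values are $x$ and $y$, the pair contributes a nonnegative multiple of
$$(x-y)(x^{c_a}-y^{c_a})\ge0$$
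to $\bar p_a-\bar p_b$. This proves the claim.

**Step 3: Lower bound.** The posterior mean of $G_t$ is $\operatorname{diag}(\bar p)\succeq\beta I$. Every tracker therefore has conditional expected leakage at least $k\beta$. A new coordinate appears with conditional probability $(k+U_{t-1})\beta$, so
$$k\beta=k\,\mathbb E\big[h_{k+U_{t-1}}-h_{k+U_t}\mid\mathcal F_{t-1}\big].$$
Summing over $n<t\le n+T$ gives average regret at least $R_n-R_{n+T}$. Some permutation attains at least the average. For the unlimited horizon, let $T\to\infty$ and use $R_{n+T}\to0$. □

**Corollary 1** (Explicit forms).

*(a) Without calibration, $R_0=k(h_d-h_k)$ for every spectrum. In general,*
$$R_n\le k\log\Big(1+\frac1k\sum_i(1-\lambda_i)^n\Big).$$

*(b) Over all spectra with eigengap $\min_i\lambda_i\ge\delta$, where $0<\delta\le1/r$, the minimax regret is*
$$k\sum_{j=1}^r\frac{(-1)^{j-1}\binom rj(1-j\delta)^n}{j\binom{k+j}{j}} .$$

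*(c) Let $z\ge0$ be an integer with $\Pr(U_n>z)\le\alpha$, and put $\mu=k(h_{k+z}-h_k)$. For $x>0$, with probability at least $1-\alpha-e^{-x}$, UKT satisfies*
$$\sum_{t>n}\ell_t\le\mu+\sqrt{2\mu x}+\tfrac23x .$$

*(d) Fix $k$ and take $n=0$. The supremum, over all dimensions and spectra, of the $T$-round minimax regret is $(1+o(1))\,k\log T$.*

*Proof.* (a) Use $U_0=r$, the bound $h_{k+u}-h_k\le\log(1+u/k)$, and Jensen's inequality.

(b) Lowering each $\lambda_i$ to $\delta$ turns some draws into blanks, which can only increase $U_n$. Since UKT is optimal for all spectra at once, the flat spectrum determines the value. For that spectrum, $\mathbb E\binom{U_n}j=\binom rj(1-j\delta)^n$. Substitute this into
$$h_{k+u}-h_k=\int_0^1(1-s)^k\,\frac{1-(1-s)^u}{s}\,ds=\sum_{j\ge1}\frac{(-1)^{j-1}\binom uj}{j\binom{k+j}j}.$$

(c) Given the stream, the $\ell_t$ are independent and lie in $[0,1]$, and at most $r$ of them can be nonzero. On the event $Z_n\le z$, their means sum to at most $\mu$ by (5). Apply Bernstein's inequality and Theorem 1.

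(d) The nonzero middle terms in (5) have distinct denominators greater than $k$. So $T$ rounds cost at most $k(h_{k+T}-h_k)$. Conversely, take $r=\lfloor T/\log T\rfloor$ and $\lambda_i=1/r$. Then $R_T\le\mathbb EU_T\le re^{-T/r}\le1$. Theorem 3 gives the lower bound $k(h_{k+r}-h_k)-1$. □

Part (c) supplies, for UKT under B1, the explicit high-probability regret bound requested in the first open problem of [1].

### 4.4 The Logarithmic-Regret Claim

Bounded regret does not depend on B1.

**Proposition 1** (Unbounded batches). *Assume B2 and B3, and let $\delta=\min_i\lambda_i$. Suppose that*
$$\mathbb E\big[\|G_t\|_2\mathbf 1\{\|G_t\|_2>b\}\mid\mathcal F_{t-1}\big]\le\delta/2\qquad\text{for all }t.$$
*Then UKT satisfies $\mathbb E\sum_{t\ge1}\ell_t\le2bk(h_d-h_k)$.*

*Proof.* Let $\Pi_t$ project onto $\operatorname{im}G_t$, which lies in $\operatorname{im}\Sigma$ by Lemma 1. Batches with $\|G_t\|_2>b$ contribute at most $(\delta/2)P_{\operatorname{im}\Sigma}\preceq\Sigma/2$ to the conditional mean. All other batches satisfy $G_t\preceq b\Pi_t$. Thus $\Sigma\preceq2b\,\mathbb E[\Pi_t\mid\mathcal F_{t-1}]$. Also,
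$$\operatorname{tr}(\Pi_tP_{N_{t-1}})\le\operatorname{rank}(\Pi_tP_{N_{t-1}})=\dim N_{t-1}-\dim N_t .$$
Consequently,
$$\mathbb E\ell_t=k\,\mathbb E\frac{\operatorname{tr}(\Sigma P_{N_{t-1}})}{\dim N_{t-1}}\le2bk\,\mathbb E\big[h_{\dim N_{t-1}}-h_{\dim N_t}\big].$$
The sum telescopes. □

A finite $b$ exists for every i.i.d. stream with finite second moments. This includes i.i.d. streams with the sub-exponential noise assumed in [1].

The tracker of [1] takes Oja steps of size $c/t$, with $0<c\le1/(4\|\Sigma\|_2)$. It is known that a $1/t$ error rate requires $c$ to be large relative to the inverse eigengap; see the discussion in [16]. The following example shows that Theorem 4 of [1] fails as stated.

**Proposition 2** (The prescribed steps are too small). *Let $d=2$, $k=m=1$ and $H_t=e_1^\top$ for all $t$. Start Algorithm 2 of [1] at $(e_1+e_2)/\sqrt2$, with any permitted $c$. Its regret is at least $T/2$. If its deflation line is removed, the regret is at least $\sqrt T/4$.*

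*Proof.* The stream has no noise and eigengap one, and $c\le1/4$. Deflation makes each iterate orthogonal to the previous one. The iterates then alternate between the two diagonals, and each has leakage $1/2$.

Without deflation, the ratio $x_t$ of the first coordinate to the second satisfies
$$1\ge x_t^2=\prod_{s\le t}\Big(1-\frac cs\Big)^2\ge\prod_{s\le t}\Big(1-\frac1{2s}\Big)=4^{-t}\binom{2t}t\ge\frac1{2\sqrt t}.$$
Whether measured before or after the update, the leakage at time $t$ is at least $x_t^2/(1+x_t^2)\ge1/(4\sqrt t)$. Sum over $t\le T$. □

### 4.5 Thresholded Null Spaces

In practice, null directions are selected by an SVD cutoff. For $A\succeq0$ with eigenvalues $a_i$, define the *soft nullity* $Y(A)$ as a sum of independent Bernoulli variables with means $e^{-a_i}$. If $A$ is random, draw these variables conditionally on $A$. Thus $\mathbb EY(A)=\mathbb E\operatorname{tr}e^{-A}$.

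**Theorem 4** (Soft Coupon Domination). *Let $x_t$ be i.i.d. with $\|x_t\|\le1$ and second moment $\Sigma$. Let $S$ be the sum of $x_tx_t^\top$ over an independent Poisson number of samples with mean $\nu$. Regard all matrices as operators on $\operatorname{im}\Sigma$. For every $\theta>0$,*
$$Y(\theta S)\le_{\rm st}Y_\theta:=Y\big(\nu(1-e^{-\theta})\Sigma\big),$$
*with equality in law for a coupon stream. If $Z^\varepsilon$ counts the eigenvalues of $S$ that are at most $\varepsilon$, then*
$$\Pr(Z^\varepsilon\ge j)\le e^{j\theta\varepsilon}\Pr(Y_\theta\ge j). \tag{6}$$

The proof is in Appendix A.1.

**Interpretation.** For $j=1$, the matrix Chernoff method gives $e^{\theta\varepsilon}\,\mathbb EY_\theta$. Inequality (6) replaces this expected count by the probability that the count is nonzero. Taking $\theta=\log(1/\varepsilon)$ and letting $\varepsilon\to0$ recovers the sharp coupon probabilities, so the comparison is stable under small cutoffs.

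## 5 Discussion

**When silence is evidence.** An alarm triggered by any energy in $N_n$ can never fire on the base stream if $Z_n=0$. On a coupon stream with $Z_n>0$, it eventually fires almost surely. Its worst-case probability of ever raising a false alarm is therefore exactly $\Pr(U_n\ge1)$. This determines the smallest calibration sample for a prescribed false-alarm level.

**What the eigengap controls.** Under B1, the spectrum has no effect on the total regret $R_0$. It determines how much of that total is removed by calibration. For a fixed spectrum, leakage is summable. The rate $k\log T$ appears only when the dimension can grow with the horizon.

**Why rank-one convexity suffices.** The functions $g_n$ need not be convex. For example, the chance of missing a label in two draws from two labels is $1-2p_1p_2$, which corresponds to $1-2\det A$. Lemma 3 succeeds because rotating the removed direction towards an extreme eigenvector moves the compressed spectrum along a rank-one line.

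## 6 Conclusion

Among bounded streams with a given spectrum, the coupon collector produces the most spurious null directions, in the sense of stochastic order. This gives the exact minimax risk of estimating the silent subspace and the exact minimax regret of tracking it. Sampling uniformly from the empirical kernel attains both.

**Open problems.** (1) Does Theorem 4 have a sharp form for a **fixed sample size**? (2) What is the exact regret for a **finite horizon**? (3) Which streams are extremal when only the **operator norm** of each batch is bounded? (4) How closely can a tracker with **$O(dk)$ memory** approach $R_n$?

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 4

We use the following published fact [9]. For real symmetric matrices $A$ and $B$, the eigenvalues of $A+B$ are majorised by those of $\log(e^{A/2}e^Be^{A/2})$.

Fix a nondecreasing $\varphi$, and put $\Phi(A)=\mathbb E\varphi(Y(A))$. Then $\Phi(A)=f(e^{-A})$, where
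$$f(K)=\sum_j\varphi(j)\,[z^j]\det\big(I+(z-1)K\big)$$
and $[z^j]$ extracts a coefficient. Thus $\Phi$ is smooth. Its gradient is diagonal in an eigenbasis of $A$, with entries $\partial\Phi/\partial a_i\le0$. Both $\Phi$ and its gradient are bounded on the positive semidefinite cone.

**(a) Schur-convexity.** Condition on all Bernoulli variables but two, whose means are $e^{-a}$ and $e^{-b}$. The conditional expectation is a constant plus a nonnegative combination of
$$e^{-a}+e^{-b}-e^{-a-b}\qquad\text{and}\qquad e^{-a-b}.$$
Neither increases when $a$ and $b$ move closer with their sum fixed. Hence $\Phi$ is Schur-convex in the eigenvalues, as in [7]. Applying the quoted fact to $-A$ and $-X$ gives
$$\Phi(A+X)\le f\big(e^{-A/2}e^{-X}e^{-A/2}\big)\qquad(A,X\succeq0). \tag{7}$$

**(b) One sample.** Put $c=1-e^{-\theta}$. For $0<\|x\|\le1$,
$$e^{-\theta xx^\top}=I-c_xxx^\top,\qquad c_x=\frac{1-e^{-\theta\|x\|^2}}{\|x\|^2}\ge c .$$
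Work in an eigenbasis of $A$, and write $K=e^{-A}=\operatorname{diag}(\kappa_i)$. The rank-one determinant formula gives
$$f(K-yy^\top)=f(K)-\sum_iy_i^2\,\frac{\partial f}{\partial\kappa_i}.$$
Take $y=\sqrt{c_x}\,K^{1/2}x$, and use $\partial\Phi/\partial a_i=-\kappa_i\,\partial f/\partial\kappa_i$. Then (7) yields
$$\Phi(A+\theta xx^\top)-\Phi(A)\le c_x\,x^\top\nabla\Phi(A)x\le c\,x^\top\nabla\Phi(A)x. \tag{8}$$
The outer inequality also holds for $x=0$.

**(c) Interpolation.** Let samples arrive at the times of a unit-rate Poisson process, and let $S_s$ be the sum of their outer products up to time $s$. Put $A_s=\theta S_s+(\nu-s)c\Sigma$ for $0\le s\le\nu$. With $x$ an independent sample,
$$\frac{d}{ds}\mathbb E\Phi(A_s)=\mathbb E\Big[\Phi(A_s+\theta xx^\top)-\Phi(A_s)-c\operatorname{tr}\big(\Sigma\nabla\Phi(A_s)\big)\Big]\le0$$
by (8). Therefore $\mathbb E\Phi(\theta S)\le\Phi(\nu c\Sigma)$, which is the claimed ordering.

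For a coupon stream, the eigenvalues of $S$ are independent Poisson variables with means $\nu\lambda_i$. The corresponding Bernoulli variables are independent with means $e^{-\nu c\lambda_i}$, so equality holds.

Finally, on the event $Z^\varepsilon\ge j$, the Bernoulli variables attached to the $j$ smallest eigenvalues all equal one with conditional probability at least $e^{-j\theta\varepsilon}$. This proves (6). □
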